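\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ia}{\mathcal{I}}
\newcommand{\Za}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\rm tv}}

\begin{document}

\title{A relabelling proof of the duality formula for continuous time
Feynman-Kac particle models, and a minorization of the particle Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The duality formula of Arnaudon and Del Moral identifies a weighted genetic
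particle system in continuous time with a system that has a frozen ancestral
line. This article gives a short proof of the formula, in its full labelled form.
We kill the first system when a particle selects itself, and the second when the
frozen particle is asked to jump. Exchanging two labels turns one rule into the
other and does not change the law. The convergence rate of the particle Gibbs
sampler then follows from the formula itself and Jensen's inequality, in the
stronger form of a minorization with a sharp constant. The proofs use no
generator, series expansion or stochastic calculus.\\

\emph{Keywords} : Feynman-Kac measures, ancestral lines, exchangeability, killed
processes, particle Gibbs samplers, minorization conditions.\\

\emph{Mathematics Subject Classification} : 60K35, 60J25, 65C05, 47D08.
\end{abstract}

\section{Introduction}

A Feynman-Kac measure is the law of a Markov trajectory conditioned to survive a
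killing. It can be approximated by the ancestral lines of $N$ particles, each of
which restarts from a randomly selected particle when it is killed. The particle
Gibbs sampler of Andrieu, Doucet and Holenstein~\cite{adh} removes the bias of this
approximation by running the system repeatedly around a frozen trajectory.

In discrete time, Del Moral, Kohn and Patras~\cite{dkp} derived this sampler from a
duality formula. Its uniform ergodicity is studied in~\cite{alv,cs,dkp,ldm}, and
versions with other selection schemes, including killing, are given
in~\cite{fjlm,ksv}. The continuous time theory is due to Arnaudon and
Del Moral~\cite{ad}. Their main theorem is a duality formula for the joint law of
the particle histories and the genealogical tree. They combine it with a second
order perturbation analysis to show that the sampler on the time interval $[0,t]$
contracts at the rate $(t\vee1)/N$.

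Our purpose is to give elementary proofs of these results. The duality formula is
proved in section~\ref{sec-duality}, using only the construction in
section~\ref{sec-clocks}. The other two theorems of~\cite[section 1.1]{ad} are
deduced from it in section~\ref{sec-gibbs}. No result of~\cite{ad} is assumed.

\subsection{Statement of the main results}\label{sec-statements}

Let $X$ be a c\`adl\`ag Markov process on a metric space $S$, possibly time
inhomogeneous, with initial law $\eta_0$ and transitions $P_{s,t}$. As usual, its
law $\PP_{s,z}$ from the state $z$ at time $s$ is measurable in $(s,z)$. Let
$V_s(z)$ be a measurable function with $0\leq V\leq v<\infty$. We write $D_t(S)$ for
the c\`adl\`ag paths on $[0,t]$ and $\widehat X_t=(X_s)_{s\leq t}$, and we set
$$
Z_t(x):=\exp\left[-\int_0^tV_s(x_s)\,ds\right],\qquad
\ZZ_t:=\EE\big(Z_t(\widehat X_t)\big),\qquad
\QQ_t(F):=\ZZ_t^{-1}\,\EE\big(F(\widehat X_t)\,Z_t(\widehat X_t)\big).
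$$
Also let $[N]=\{1,\ldots,N\}$ and $m(x)=N^{-1}\sum_{i}\delta_{x^i}$.

A \emph{configuration} $\omega$ at time $s$ consists of $N$ rows
$\omega^i=(x^i,y^i)\in D_s(S)^2$ with $x^i_s=y^i_s$. We call $x^i$ the history,
$y^i$ the ancestral line and $x^i_s$ the position of row $i$, and we write
$V_s(\omega^i):=V_s(x^i_s)$. Two operations act on configurations.
\begin{itemize}
\item The selection $C_{ij}$ replaces $y^i$ by $y^j$, and the terminal value of
$x^i$ by $x^j_s$.
\item The transposition $\sigma_{ij}$ exchanges the rows $i$ and $j$. We use the
same symbol for its action on $[N]$.
\end{itemize}

The two processes below start from $N$ independent positions with law $\eta_0$.
Between jumps, the positions move as independent copies of $X$, and each motion is
appended to both paths of its row. We call this the \emph{free motion}.

The \emph{particle system} $(\widehat\xi_s,\XX_s)$, with histories $\widehat\xi_s$,
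ancestral lines $\XX_s$ and positions $\xi_s$, has the jumps
\begin{equation}\label{def-system}
\omega\leadsto C_{ij}\,\omega\quad\mbox{at rate}\quad V_s(\omega^i)/N,\qquad i\neq j.
\end{equation}
Fix $k\in[N]$. The \emph{dual system} $(\widehat\chi_s,\YY_s)$, with positions
$\zeta_s$, has the jumps
\begin{equation}\label{def-dual}
\begin{array}{lll}
\omega\leadsto C_{ij}\,\omega&\mbox{at rate}\quad V_s(\omega^i)/N,&\quad i\notin\{j,k\},\\[3pt]
\omega\leadsto C_{kj}\,\sigma_{jk}\,\omega&\mbox{at rate}\quad V_s(\omega^j)/N,&\quad j\neq k.
\end{array}
\end{equation}
These are the processes of~\cite[section 4.4]{ad}. There the frozen index is a
uniform variable $\Ia$ and the formula is stated given $\Ia$, which amounts to
fixing $\Ia=k$. The following is thus~\cite[theorem 1.1]{ad}.

\begin{theo}[Duality formula]\label{theo-duality}
For any $t\geq0$, $N\geq1$, $k\in[N]$ and any bounded measurable function $F$ on
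$D_t(S)^N\times D_t(S)^N$ we have
\begin{equation}\label{duality}
\EE\left(F(\widehat\xi_t,\XX_t)\,\exp\left[-\int_0^tm(\xi_s)(V_s)\,ds\right]\right)
=\EE\left(F(\widehat\chi_t,\YY_t)\,Z_t(\YY^k_t)\right).
\end{equation}
\end{theo}

On ancestral lines, $C_{jk}$ and $C_{kj}\sigma_{jk}$ have the same effect: they
replace $y^j$ by $y^k$. Hence no jump in (\ref{def-dual}) alters $\YY^k$. This
\emph{frozen line} has the law of $\widehat X$ and can be sampled first. Given
$\YY^k_t=x$, the other lines follow the free motion and jump according to the rule
\begin{equation}\label{frozen-rule}
\begin{array}{l}
\mbox{line $i\neq k$ copies each line $j\notin\{i,k\}$ at rate $V_s(\zeta^i_s)/N$,}\\
\mbox{and it copies $(x_u)_{u\leq s}$ at rate $2V_s(\zeta^i_s)/N$.}
\end{array}
\end{equation}
This rule makes sense for every $x\in D_t(S)$, and it defines the particle Gibbs
transition
$$
\KK_t(F)(x):=\EE\left(m(\YY_t)(F)~|~\YY^k_t=x\right).
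$$

Our estimates involve the quantities
$$
H_{s,t}(z):=\EE_{s,z}\left(e^{-\int_s^tV_u(X_u)du}\right),\qquad
\kappa_t:=\sup_{s\leq t}~\sup_{z,z'\in S}~\frac{H_{s,t}(z)}{H_{s,t}(z')},\qquad
a_t:=(2\kappa_t-1)\,v .
$$
We always have $1\leq\kappa_t\leq e^{vt}$. The regularity condition of~\cite{ad} asks
for $h,\rho>0$ and probability measures $\mu_s$ such that
$$
(H_0)\qquad \rho\,\mu_s(dz')\leq P_{s,s+h}(z,dz')\leq\rho^{-1}\mu_s(dz')
\qquad\mbox{for all } s\geq0,\ z\in S.
$$
We use it only to bound $\kappa_t$ uniformly in $t$. The next two statements
correspond to theorems 1.2 and 1.3 of~\cite{ad}, to which they add the lower bounds
(\ref{minorization}) and (\ref{bias}) and explicit constants. We write
$\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$.

\begin{theo}[Particle Gibbs sampler]\label{theo-gibbs}
For any $t\geq0$ and $N\geq2$, the transition $\KK_t$ is reversible with respect to
$\QQ_t$, and for every $x\in D_t(S)$ we have
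\begin{equation}\label{minorization}
\KK_t(x,\cdot)\geq\frac1N~\delta_x+\left(1-\frac1N\right)e^{-2a_tt/N}~\QQ_t .
\end{equation}
Under $(H_0)$, for any $n\geq1$ and any probability measure $\mu$ on $D_t(S)$ we have
\begin{equation}\label{contraction}
\tv{\mu\KK_t^n-\QQ_t}\leq\left(c\,(t\vee1)/N\right)^n\,\tv{\mu-\QQ_t}
\quad\mbox{with}\quad c:=1+2v\,(2\rho^{-2}e^{vh}-1).
\end{equation}
\end{theo}

\begin{theo}[Bias of an ancestral line]\label{theo-bias}
Let $\Ia$ be uniform on $[N]$ and independent of the particle system. For any
$t\geq0$ and $N\geq2$ we have
\begin{equation}\label{bias}
\mbox{\rm Law}(\XX^{\Ia}_t)\geq e^{-a_tt/N}~\QQ_t .
\end{equation}
In particular, under $(H_0)$ the sampler started from $\XX^{\Ia}_t$ satisfies
(\ref{contraction}) with $\tv{\mu-\QQ_t}\leq c\,t/N$.
\end{theo}

\subsection{Comments and comparisons}

\subsubsection{Comparisons with earlier work}

The article~\cite{ad} offers two routes to (\ref{duality}). One expands the weighted
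semigroup in a Dyson-Phillips series and identifies the densities of the jump times
and labels term by term. The other compares forward equations written with
generators on path space. Both use the symmetry under $\sigma_{jk}$ to cancel a
remainder term, and we owe this symmetry to~\cite{ad}. What we add is that, once
self-selection is counted as a killing, the same transposition accounts for the
change of weight as well as the change of dynamics. There is then no density to
compute, and no question of domains or of uniqueness for an evolution equation.

Relabelling an exchangeable population so that one line never dies is the idea of
the lookdown construction of Donnelly and Kurtz~\cite{dk}, where a doubled rate also
appears. The frozen line is a spine in the sense of branching processes. Bieniek and
Burdzy~\cite{bb} obtained the doubled branching rate along the spine of a
Fleming-Viot system in the large population limit. Bansaye~\cite{bansaye} proved a
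spine formula for interacting populations with countably many types, by matching the
laws of the successive jumps.

In~\cite{ad}, the estimate (\ref{contraction}) rests on Taylor expansions of the
nonlinear Feynman-Kac flow, an interpolation formula obtained by It\^o calculus, and
carr\'e du champ bounds. We follow instead the discrete time strategy of Andrieu,
Lee and Vihola~\cite[section 4]{alv}, which is to freeze a second trajectory and
apply Jensen's inequality to the normalizing constant. We also use the observation,
made in~\cite[section 4.3]{ad}, that the unfrozen particles again form a system of
the type (\ref{def-system}). Theorem~\ref{theo-duality} can therefore be iterated. It
both freezes the second line and computes the normalizing constant, and only an
estimate on a single particle remains (lemma~\ref{lem-perturbation}). The analysis
in~\cite[section 5]{ad} also yields time-uniform bounds on the marginals and
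propagation of chaos estimates, which we do not address.

\subsubsection{Sharpness of the statements}

The constant in (\ref{minorization}) is attained. Take $V\equiv v$ and $\eta_0$
without atoms, so that $a_t=v$. Traced backward, an unfrozen line merges with the
frozen one at rate $2v/N$. Thus the set $\{y:y_0\neq x_0\}$ has mass $1$ under
$\QQ_t$ and mass $(1-1/N)e^{-2vt/N}$ under $\KK_t(x,\cdot)$.

The two terms on the right of (\ref{minorization}) leave out a mass of at most
$2a_tt/N$, so that
$$
\tv{\mu\KK_t-\QQ_t}\geq N^{-1}(1-2a_tt)\,\tv{\mu-\QQ_t}.
$$
Hence $t\vee1$ cannot be replaced by $t$ in (\ref{contraction}). The factor
$(ct/N)^n$ printed in~\cite[theorem 1.3]{ad} should be read with $t\vee1$, as
in~\cite[theorem 1.2]{ad}.

Our proof of (\ref{duality}) works for any exchangeable initial law. Such a symmetry
is needed, also in the semigroup form of the formula in~\cite[section 6.1]{ad}. For
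motionless particles started at fixed points $z^1,\ldots,z^N$ and $F=1$, the left
side of (\ref{duality}) does not depend on $k$, while the right side is
$\exp[-\int_0^tV_s(z^k)ds]$.

\section{Some preliminary results}

From now on the time horizon $t$ is fixed.

\subsection{Poisson clocks}\label{sec-clocks}

We construct the jumps by thinning. To each pair $(i,j)\in[N]^2$, diagonal included,
attach a \emph{clock}, that is, a Poisson process on $[0,t]\times[0,v]$ with
intensity $ds\,du/N$. The clocks are independent of each other, of the initial
positions and of the randomness driving the free motion. A point $(s,u)$ of the clock
$(i,j)$ is a \emph{ring} if $u<V_s(\omega^i)$, where $\omega$ is the configuration
reached at time $s$, before any jump is applied. Thus $(i,j)$ rings at rate
$V_s(\omega^i)/N$. Almost surely the rings are finite in number and occur at
distinct times.

Suppose that a system is built without using some of the clocks. Given its
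trajectory, these clocks are still independent Poisson processes. So an unused clock
$(i,j)$ stays silent on $[0,t]$, independently of the other unused clocks, with
conditional probability
\begin{equation}\label{silent}
\exp\left[-\frac1N\int_0^tV_s(\mbox{position of row $i$ at time $s$})\,ds\right].
\end{equation}

\subsection{Perturbation estimates}

The two lemmas below concern a single particle. They are used only in
section~\ref{sec-gibbs}.

\begin{lem}\label{lem-H0}
Under $(H_0)$ we have $\kappa_t\leq\rho^{-2}e^{vh}$, and therefore $1+2a_t\leq c$.
\end{lem}
\begin{proof}
Note that $\rho\leq1$. If $t-s<h$, then $e^{-vh}\leq H_{s,t}\leq1$. Otherwise the
Markov property gives
$e^{-vh}P_{s,s+h}(H_{s+h,t})\leq H_{s,t}\leq P_{s,s+h}(H_{s+h,t})$. So $H_{s,t}$ lies
between the constants $\rho\,e^{-vh}\mu_s(H_{s+h,t})$ and $\rho^{-1}\mu_s(H_{s+h,t})$.
\end{proof}

Let $\bx=(x^1,\ldots,x^r)$ be a list of $r\geq0$ paths in $D_t(S)$. We denote by
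$X^{\bx}$ the Markov process that starts with law $\eta_0$, moves as $X$, and makes
\emph{extra jumps} to each of the points $x^1_s,\ldots,x^r_s$ at rate
$2V_s(X^{\bx}_s)/N$.

\begin{lem}\label{lem-perturbation}
For any list $\bx$ of $r$ paths we have
$$
\EE\left(Z_t(\widehat X^{\bx}_t)^{1-r/N}\right)\leq\ZZ_t~e^{r a_tt/N}.
$$
\end{lem}
\begin{proof}
Obtain the extra jumps by thinning a Poisson process of candidate times with rate
$2rv/N$. Condition on these times, and let $p$ be their number in $[0,t]$. Set
$$
M_s:=Z_s(\widehat X^{\bx}_s)\,H_{s,t}(X^{\bx}_s),\qquad\mbox{so that}\qquad
\EE(M_0)=\ZZ_t\quad\mbox{and}\quad M_t=Z_t(\widehat X^{\bx}_t).
$$
Between candidate times $X^{\bx}$ moves as $X$, so the conditional mean of $M_s$ is
constant by the Markov property. At a candidate time $M_s$ is multiplied by at most
$\kappa_t$, wherever the process lands. Therefore
$$
\EE(M_t)\leq\ZZ_t~\EE(\kappa_t^{\,p})=\ZZ_t~e^{2rv(\kappa_t-1)t/N}.
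$$
It remains to use the bound $Z_t^{-r/N}\leq e^{rvt/N}$.
\end{proof}

\section{The duality formula}\label{sec-duality}

\subsection{Killed particle systems}

The particle system applies $C_{ij}$ when a clock $(i,j)$ with $i\neq j$ rings. It
does not use the $N$ clocks $(j,j)$. In the dual system, we let $(i,j)$ trigger the
first jump in (\ref{def-dual}) and we let $(j,j)$, $j\neq k$, trigger the second.
This system does not use the $N$ clocks $(k,j)$.

Send each system to a cemetery $\dagger$ as soon as one of its unused clocks rings.
By (\ref{silent}), the conditional probabilities of survival up to time $t$ are
$$
\exp\left[-\int_0^tm(\xi_s)(V_s)\,ds\right]\qquad\mbox{and}\qquad
\exp\left[-\int_0^tV_s(\zeta^k_s)\,ds\right]=Z_t(\YY^k_t).
$$
So (\ref{duality}) says that \emph{the two killed systems have the same law at time
$t$}.

The killed systems have the same initial law, the same free motion and the same
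clocks. They differ only in the state they move to when $(i,j)$ rings in the
configuration $\omega$, which is respectively
$$
R(\omega,i,j):=\begin{cases}C_{ij}\,\omega&\mbox{if } i\neq j,\\ \dagger&\mbox{if } i=j,\end{cases}
\qquad\mbox{and}\qquad
R^\star(\omega,i,j):=\begin{cases}
C_{ij}\,\omega&\mbox{if } i\notin\{j,k\},\\
C_{kj}\,\sigma_{jk}\,\omega&\mbox{if } i=j\neq k,\\
\dagger&\mbox{if } i=k.\end{cases}
$$

\subsection{A relabelling argument}

Consider the map that exchanges the labels $j$ and $k$ when the ringing row is one of
these two:
$$
\Theta(\omega,i,j):=\begin{cases}
(\sigma_{jk}\,\omega,\ \sigma_{jk}(i),\ j)&\mbox{if } i\in\{j,k\},\\
(\omega,i,j)&\mbox{otherwise,}\end{cases}
$$
where $\sigma_{kk}$ is the identity. It turns a ring $(j,j)$ into a ring $(k,j)$ and
conversely. Comparing the two rules, we see that
\begin{equation}\label{key}
R^\star=R\circ\Theta .
\end{equation}

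\begin{proof}[Proof of theorem~\ref{theo-duality}]
For the killed particle system, let $U_n$ be the pair formed by the time of the
$n$-th ring and the state just after it, with $U_0$ the pair at time $0$. If the
system has been killed at an earlier ring, or has fewer than $n$ rings, let $U_n$ be
the pair at time $t$. Define $U_n^\star$ in the same way for the killed dual system.
Both sequences are eventually equal to their pair at time $t$. It is therefore enough
to show, by induction, that $U_n$ and $U^\star_n$ have the same law.

This holds for $n=0$. If it holds for $n$, we may take $U^\star_n=U_n$ and run the two
systems together until the next ring. If they are dead, or if no further ring occurs
by time $t$, then $U^\star_{n+1}=U_{n+1}$. Condition on the remaining event. Let $T$
be the time of the ring, $(I,J)$ the clock and $\Omega$ the configuration in which it
rings. By (\ref{key}),
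$$
U_{n+1}=\big(T,R(\Omega,I,J)\big)\qquad\mbox{and}\qquad
U^\star_{n+1}=\big(T,R(\Theta(\Omega,I,J))\big).
$$
The variables $(T,\Omega,I,J)$ are those of the killed particle system, whose initial
law and dynamics treat all labels alike. Hence $(T,\sigma\Omega,\sigma(I))$ has the
same law as $(T,\Omega,I)$ for every transposition $\sigma$. Moreover $J$ is uniform
and independent of $(T,\Omega,I)$, because the rate of the clock $(i,j)$ does not
depend on $j$.

Given $J=j$, the transposition $\sigma_{jk}$ thus preserves the law of
$(T,\Omega,I)$, and it leaves the event $\{I\in\{j,k\}\}$ invariant. Applying it only
on this event therefore preserves the law too. In other words,
$(T,\Theta(\Omega,I,J))$ has the same law as $(T,\Omega,I,J)$. So $U^\star_{n+1}$ and
$U_{n+1}$ have the same law.
\end{proof}

\section{Particle Gibbs samplers}\label{sec-gibbs}

\subsection{Particle models with several frozen lines}

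Let $N\geq2$, let $\bx$ be a list of $r\leq N$ paths, and set $n=N-r$. We denote by
$\EE_{\bx}$ the expectation for the particle system (\ref{def-system}) in which
\begin{equation}\label{substitution}
(N,\,X,\,V)\quad\mbox{is replaced by}\quad\left(n,\ X^{\bx},\ (n/N)\,V\right).
\end{equation}
Each of its $n$ particles jumps onto each of the others at rate $V/N$, and onto each
path of the list at rate $2V/N$. Its weight in (\ref{duality}) is
$$
W:=\exp\left[-\frac1N\int_0^t\sum_{i\leq n}V_s(\xi^i_s)\,ds\right]
=\Za(\widehat\xi_t)\in[e^{-vt},1],\qquad\mbox{where}\quad
\Za(w):=\prod_{i\leq n}Z_t(w^i)^{1/N}.
$$
For $n=0$ we set $W=1$. The symbols $Z_t$, $\ZZ_t$ and $\QQ_t$ still refer to the
original pair $(X,V)$.

To keep track of the extra jumps, we add to the state of $X^{\bx}$ a mark, equal to
$0$ at first and set to $1$ by any extra jump. The marked process is a c\`adl\`ag
Markov process on $S\times\{0,1\}$, so theorem~\ref{theo-duality} applies to it. Marks
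are copied along with positions and affect no rate. Let $A$ be the set of paths whose
mark is $0$ at time $t$. Since extra jumps occur at the total rate $2rV/N$, every
bounded measurable $G$ on $D_t(S)$ satisfies
\begin{equation}\label{no-extra}
\EE\left((1_AG)(\widehat X^{\bx}_t)\right)
=\EE\left(G(\widehat X_t)\,Z_t(\widehat X_t)^{2r/N}\right).
\end{equation}

\begin{lem}\label{lem-iterate}
Write $Y=\widehat X^{\bx}_t$, and let $(\bx,Y)$ be the list $\bx$ followed by $Y$
without its marks. We have
\begin{equation}\label{mean-W}
\EE_{\bx}(W)=\EE\left(Z_t(Y)^{n/N}\right)\leq\ZZ_t~e^{ra_tt/N}.
\end{equation}
If $n\geq1$, then for any bounded measurable function $G$ of a marked path we have
\begin{equation}\label{one-more}
\EE_{\bx}\left(G(\XX^1_t)\right)
=\EE\left(G(Y)~Z_t(Y)^{(n-1)/N}~\EE_{(\bx,Y)}(1/W)\right).
\end{equation}
\end{lem}
\begin{proof}
Apply theorem~\ref{theo-duality} to the model (\ref{substitution}) with $k=1$. The
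frozen line is a copy of $Y$, and its weight is $Z_t(Y)^{n/N}$. The choice $F=1$ gives
the equality in (\ref{mean-W}), which is trivial for $n=0$. The inequality is
lemma~\ref{lem-perturbation}.

Now choose $F(\widehat\xi_t,\XX_t)=G(\XX^1_t)/\Za(\widehat\xi_t)$. This gives
$$
\EE_{\bx}\left(G(\XX^1_t)\right)=\EE\left(G(Y)\,Z_t(Y)^{n/N}/\,\Za(\widehat\chi_t)\right).
$$
For each $s\leq t$, the values at time $s$ of the histories $\widehat\chi_t$ are a
permutation of the positions $\zeta_s$. Hence
$$
\Za(\widehat\chi_t)=Z_t(Y)^{1/N}~
\exp\left[-\frac1N\int_0^t\sum_{2\leq i\leq n}V_s(\zeta^i_s)\,ds\right].
$$
By (\ref{frozen-rule}), given $Y$ the particles $\zeta^2,\ldots,\zeta^n$ move as
$X^{\bx}$, jump onto each other at rate $V/N$, and jump onto $Y$ at rate $2V/N$. So the
last exponential has the law of $W$ for the list $(\bx,Y)$, and (\ref{one-more})
follows.
\end{proof}

\begin{prop}\label{prop-lower}
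For any list $\bx$ of $r\in\{0,1\}$ paths and any bounded measurable $F\geq0$ on
$D_t(S)$ we have
$$
\EE_{\bx}\left((1_AF)(\XX^1_t)\right)\geq e^{-(r+1)a_tt/N}~\QQ_t(F).
$$
\end{prop}
\begin{proof}
For every path $y$, Jensen's inequality and (\ref{mean-W}) give
$$
\EE_{(\bx,y)}(1/W)\geq1/\EE_{(\bx,y)}(W)\geq\ZZ_t^{-1}\,e^{-(r+1)a_tt/N}.
$$
Inserting this in (\ref{one-more}) with $G=1_AF$ and using (\ref{no-extra}), we obtain
$$
\EE_{\bx}\left((1_AF)(\XX^1_t)\right)\geq e^{-(r+1)a_tt/N}~\ZZ_t^{-1}~
\EE\left(F(\widehat X_t)\,Z_t(\widehat X_t)^{(n-1+2r)/N}\right).
$$
To conclude, note that $Z_t\leq1$ and $n-1+2r=N+r-1\leq N$.
\end{proof}

\subsection{Reversibility and contraction}

\begin{proof}[Proof of theorem~\ref{theo-gibbs}]
Let $F,G$ be bounded measurable functions on $D_t(S)$, and let $W$ be the weight of the
original system. Conditioning on $\YY^k_t$, then using (\ref{duality}) and the
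exchangeability of the particle system, we find
\begin{align*}
\ZZ_t~\QQ_t\left(F\,\KK_t(G)\right)
&=\EE\left(F(\YY^k_t)~m(\YY_t)(G)~Z_t(\YY^k_t)\right)\\
&=\EE\left(F(\XX^k_t)~m(\XX_t)(G)~W\right)
=\EE\left(m(\XX_t)(F)~m(\XX_t)(G)~W\right).
\end{align*}
The last expression is symmetric in $(F,G)$, which proves reversibility.

Next fix $x\in D_t(S)$. The $N-1$ unfrozen particles in (\ref{frozen-rule}) and the
system (\ref{substitution}) with the list $\bx=(x)$ have the same motion and the same
jumps, so we can build them together. Their ancestral lines differ in one respect. At
a jump onto $x$, the former copy the whole past of $x$, while the latter copy its
position and receive the mark $1$. By induction on the jumps, a line with mark $0$ is
the same in both systems. The $N-1$ lines are exchangeable, so for $F\geq0$ we get
$$
\KK_t(F)(x)\geq\frac1N~F(x)+\left(1-\frac1N\right)\EE_{(x)}\left((1_AF)(\XX^1_t)\right).
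$$
Proposition~\ref{prop-lower} with $r=1$ now gives (\ref{minorization}).

Set $\epsilon=(1-1/N)e^{-2a_tt/N}$. By (\ref{minorization}) we have
$\KK_t(x,\cdot)=\epsilon\,\QQ_t+(1-\epsilon)K(x,\cdot)$ for some Markov transition $K$.
Since $\QQ_t\KK_t=\QQ_t$ and $\mu-\QQ_t$ has total mass zero,
$$
\mu\KK_t^n-\QQ_t=(1-\epsilon)^n\,(\mu-\QQ_t)K^n,\qquad\mbox{and}\qquad
1-\epsilon\leq(1+2a_tt)/N .
$$
A Markov transition does not increase the total variation distance, so
(\ref{contraction}) follows from lemma~\ref{lem-H0}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{theo-bias}]
For the empty list, (\ref{substitution}) is the original system and all marks are $0$.
Since $\XX^{\Ia}_t$ has the law of $\XX^1_t$, the bound (\ref{bias}) is
proposition~\ref{prop-lower} with $r=0$. It implies that
$\tv{\mbox{\rm Law}(\XX^{\Ia}_t)-\QQ_t}\leq1-e^{-a_tt/N}\leq a_tt/N$, and $a_t\leq c$
under $(H_0)$ by lemma~\ref{lem-H0}.
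\end{proof}

\end{document}
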